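# The Price of Enclosure: Wages, Compensation, and Sharp Efficiency Bounds with Heterogeneous Land

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baker and Conning showed that decentralized enclosure of identical Cobb–Douglas land can go too far or not far enough. We let parcels differ in their concave technologies and enclosure costs, and determine the direction and the worst-case size of the inefficiency. When the compensation rate $\tau$ equals the degree of commons regulation $\mu$, every enclosure pattern that improves on an equilibrium raises the wage. This can fail whenever $\tau\ne\mu$. If labor elasticities are at least $\alpha$ and enclosure does not lower productivity, we find, for every $(\mu,\tau)$, the exact fraction of first-best net output that all equilibria guarantee. The fraction is the same for the second-best, and for $\mu<1$ only partial compensation maximizes it. If customary production is also Cobb–Douglas with exponent $\alpha$, and $\mu<1$, we find the exact guarantee for the best equilibrium. Without compensation, that guarantee falls as regulation of the commons improves.

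## 1 Introduction

Arguments over enclosure, from the English open fields to present-day titling programs, turn on two questions. Does private initiative enclose the right land? If it does not, how much is lost?

Baker and Conning (2023) address the first question for identical parcels, Cobb–Douglas production with labor share $\alpha$, and a uniform productivity gain $\theta$ from enclosure. Their central result is a dichotomy at $\theta_H=1/\alpha$. Below this threshold, enclosure decisions are strategic complements and can overshoot the second-best. Above it, they are substitutes and can fall short. They then introduce commons regulation $\mu$ and compensation $\tau$, and show that either policy alone can enlarge a region of inefficiency.

Actual landscapes contain both kinds of land. One field is fenced for sheep and sheds workers, while its neighbor is drained for grain and hires them. Moreover, the area of a parameter region says little about the output at stake, so it cannot tell us how to rank imperfect policies.

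In this paper we allow any finite number of land types, each with its own enclosure cost and its own concave technologies before and after enclosure. We obtain three main results.

First, the welfare dichotomy is a case of a general wage criterion. If $\tau=\mu$, as in the benchmark $\tau=\mu=0$, a planner who chooses what to enclose can improve on an equilibrium only by raising the wage. No other compensation rate has this property in all economies.

Second, suppose that all labor elasticities are at least $\alpha$ and that enclosure does not lower productivity. The worst-case ratio of optimal to equilibrium net output is then exactly
$$
\max\left\{\frac1{\alpha+(1-\alpha)\tau},\;\;1+(1-\alpha)(\tau-\mu),\;\;1+\kappa(\alpha,\mu)\right\},
$$
where $\kappa$ is an explicit crowding term. This holds whether "optimal" means first-best or second-best. With open access and $\alpha=2/3$, equilibria guarantee 66.7 percent of the optimum without compensation, 75 percent with full compensation, and 84.7 percent at the best rate, $\tau\approx0.54$.

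Third, if customary production is also Cobb–Douglas and $\mu<1$, we find the worst-case loss that survives perfect coordination. In the benchmark, the best equilibrium guarantees exactly the fraction
$$
\frac{1-\alpha^{\alpha/(1-\alpha)}}{1-\alpha^{1/(1-\alpha)}}
$$
of the optimum, which is $15/19$ at $\alpha=2/3$. The same constant is exact for Baker and Conning's global-games selection in their own model with $\theta\ge1$.

Section 2 reviews related work and Section 3 sets out the model. Section 4 proves the first two results and Section 5 the third. Section 6 applies them to policy, and Section 7 concludes.

## 2 Related Literature

Weitzman (1974), Samuelson (1974), and Cohen and Weitzman (1975) compare free access with costless private ownership and emphasize that privatization lowers the return to labor. De Meza and Gould (1992) make enforcement costly and voluntary. They show that there can be too much or too little of it, that equilibria can be multiple, and that local efficiency need not imply global efficiency. Costello, Quérou, and Tomini (2015) study a given partial enclosure of a spatially connected resource.

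Baker and Conning (2023) is the closest work. We take from it the game, the parameters $\mu$ and $\tau$, the second-best benchmark, and the selection criterion, which rests on Carlsson and van Damme (1993) and Morris and Shin (2003). They remark that their comparative statics extend beyond Cobb–Douglas, but their propositions concern identical Cobb–Douglas land and do not bound losses. The idea that enclosers affect one another through the wage belongs to them and to de Meza and Gould.

Worst-case ratios for the worst and best equilibria are known as the price of anarchy (Koutsoupias and Papadimitriou 1999) and the price of stability (Anshelevich et al. 2008). Our parcel-by-parcel argument in Proposition 3 follows the method used for congestion games by Roughgarden (2003) and Correa, Schulz, and Stier-Moses (2004). Courcoubetis and Dimakis (2020) obtain a price of anarchy of two for a single population competing for unpriced resources. Here, whether a resource is priced is itself a costly equilibrium choice. We know of no earlier sharp bounds for this game.

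Less than full compensation also arises in the theory of government takings (Blume, Rubinfeld, and Shapiro 1984; Fischel and Shapiro 1989), where it restrains overinvestment by owners. Our reason is different: crowding inflates the rent on which compensation is based.

## 3 The model

### 3.1 Technology and resources

There are $L>0$ workers and finitely many land types $i$. Type $i$ is a continuum of parcels with total area $T_i>0$. With $l$ workers, a unit of this land yields $f_i(l)$ under customary tenure and $g_i(l)$ if enclosed. Enclosure costs $c_i\ge0$ per unit.

Every technology $h$ is continuous, increasing, strictly concave, and continuously differentiable on $(0,\infty)$, with $h(0)=0$, $h'(0+)=\infty$, and $h'(\infty)=0$. Its *labor elasticity* is $lh'(l)/h(l)$. Baker and Conning's model has one type, with $f=Al^\alpha$ and $g=\theta f$.

At wage $w$, define
$$
\pi_i(w)=\max_l\{g_i(l)-wl\},\qquad \phi_i(w)=\max_l\{f_i(l)-wl\},
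$$
with maximizers $b_i(w)$ and $n_i(w)$. Thus $\pi_i$ is the rent of enclosed land, and $\phi_i$ is the rent that customary land would earn if it were not crowded.

Actual customary employment $a_i(w)$ depends on the degree of regulation $\mu\in[0,1]$. It solves
$$
(1-\mu)\frac{f_i(a_i)}{a_i}+\mu f_i'(a_i)=w .
$$
The implied customary rent is $r_i(w)=f_i(a_i)-a_if_i'(a_i)$. It follows that
$$
f_i(a_i)=wa_i+\mu r_i,\qquad f_i'(a_i)\le w,\qquad a_i\ge n_i, \tag{1}
$$
with strict inequalities when $\mu<1$. The functions $a_i,b_i,n_i$ are continuous and decrease strictly from $\infty$ to $0$.

### 3.2 First-best and second-best benchmarks

An *enclosure pattern* $t$ specifies the enclosed share $t_i\in[0,1]$ of each type. Its wage $w(t)$ is the unique solution of
$$
D(t,w):=\sum_iT_i\big[t_ib_i(w)+(1-t_i)a_i(w)\big]=L,
$$
and is continuous in $t$. By (1), output net of enclosure costs is $W(t)=V(t,w(t))$, where
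$$
V(t,x)=xL+\sum_iT_i\big[t_i(\pi_i(x)-c_i)+(1-t_i)\mu r_i(x)\big]. \tag{2}
$$

The second-best planner chooses only the pattern and obtains $W^s=\max_tW(t)$. The first-best planner also allocates labor and obtains $W^1$. If labor is valued at any $x>0$, no parcel yields a surplus above $\max\{\pi_i(x)-c_i,\phi_i(x)\}$. Hence
$$
W^s\le W^1\le xL+\sum_iT_i\max\{\pi_i(x)-c_i,\ \phi_i(x)\}. \tag{3}
$$

### 3.3 Decentralized enclosure

An encloser pays displaced users a fraction $\tau\in[0,1]$ of the customary rent, and so gains
$$
\Delta_i(w)=\pi_i(w)-\tau r_i(w)-c_i .
$$
A pattern is a *best response* to $w$ if $t_i=1$ whenever $\Delta_i(w)>0$ and $t_i=0$ whenever $\Delta_i(w)<0$. It is an *equilibrium* if it is a best response to $w(t)$.

**Lemma 1.** *Equilibria exist, and there is a highest equilibrium wage $\bar w$. Every best response $t$ to a wage $x>\bar w$ has $D(t,x)<L$.*

*Proof.* Best responses form nonempty convex sets and have a closed graph. The set of wages at which some best response has $D\ge L$ is therefore closed in $(0,\infty)$. It contains all small wages and is bounded, so it has a maximum $\bar w$. A limit point of best responses to wages $x\downarrow\bar w$ is a best response to $\bar w$ with $D\le L$. A convex combination of two best responses to $\bar w$ then has $D=L$. ∎

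## 4 The social efficiency of private enclosure

### 4.1 Which changes improve on an equilibrium?

The function $W$ need not be concave or convex. We study it through $V(t,x)$, which is affine in $t$.

**Lemma 2.** *If $w(t)\le x$, then $W(t)\le V(t,x)$. If $w(t)\ge x$, then*
$$
W(t)\ge V(t,x)-(w(t)-x)\,(D(t,x)-L).
$$

*Proof.* Put $w=w(t)$, and call output less $x$ times employment a parcel's surplus. Both $W(t)$ and $V(t,x)$ equal $xL$ plus total surplus less enclosure costs. The first uses employment at $w$ and the second uses employment at $x$.

Suppose $w\le x$. Surplus on enclosed land is maximal at $b_i(x)$. Surplus on customary land decreases beyond $n_i(x)$, and $a_i(w)\ge a_i(x)\ge n_i(x)$. This gives the first claim.

Suppose $w\ge x$. Raising the wage from $x$ to $w$ removes $D(t,x)-L$ workers in total. By (1) and concavity, each has marginal product at most $w$. Surplus thus falls by at most $w-x$ per worker removed. ∎

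**Proposition 1 (The Wage Criterion).** *Let $\tau=\mu$, and let $t^*$ be an equilibrium with wage $w^*$. Every pattern with $W(t)>W(t^*)$ has $w(t)>w^*$. Equivalently, it satisfies*
$$
\sum_iT_i(t_i-t_i^*)\,\big(b_i(w^*)-a_i(w^*)\big)>0 .
$$
*For every $\tau\neq\mu$, this conclusion fails in some one-type Cobb–Douglas economy.*

*Proof.* When $\tau=\mu$, the coefficient of $t_i$ in $V(t,w^*)$ is $T_i\Delta_i(w^*)$, so $t^*$ maximizes $V(\cdot,w^*)$. If $w(t)\le w^*$, Lemma 2 gives
$$
W(t)\le V(t,w^*)\le V(t^*,w^*)=W(t^*).
$$
The displayed sum is $D(t,w^*)-L$, which is positive exactly when $w(t)>w^*$.

Now let $\tau\ne\mu$. Take $T=L=1$, $f=l^\alpha$, and $g=\theta f$ with $\theta=\mu+(1-\mu)/\alpha$. The wage is $\alpha\theta$ for every $t$, and $\pi=\theta(1-\alpha)\ge r=1-\alpha$. By (2), $W(1)-W(0)=\pi-c-\mu r$. Choose $c>0$ so that $\pi-c$ lies strictly between $\tau r$ and $\mu r$.

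If $\tau<\mu$, full enclosure is a strict equilibrium and no enclosure is strictly better. Both facts survive a small increase in $\theta$, which makes $w(0)<w(1)$. If $\tau>\mu$, no enclosure is a strict equilibrium and full enclosure is strictly better. A small decrease in $\theta$ makes $w(1)<w(0)$. ∎

Thus, when $\tau=\mu$, an equilibrium with a higher wage has at least as much net output. No reform helps if it only encloses more labor-displacing land ($b_i<a_i$) and reopens labor-absorbing land ($b_i>a_i$).

To recover the dichotomy, take one type with $g=\theta f$, and let $\varepsilon$ be the elasticity of $f$ at $\bar l=L/T$. Then $w(1)/w(0)=\theta/\theta_H$, where
$$
\theta_H=\mu+\frac{1-\mu}{\varepsilon}.
$$
If $\theta<\theta_H$, then $b\le\bar l\le a$ and $b<a$ on $[w(1),w(0)]$. Hence $w(t)$ falls and the rent $\pi(w(t))$ rises with $t$. With $\tau=\mu$, any improvement on any equilibrium involves less enclosure. If $\theta>\theta_H$, these conclusions are reversed. Setting $\varepsilon=\alpha$ gives Baker and Conning's threshold.

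With several types, one additional price describes the planner's choice.

**Proposition 2 (Second-Best Enclosure of Heterogeneous Land).** *Let $t^s$ be second-best, with wage $x$. There is a $\lambda\ge0$ such that $t^s_i=1$ wherever*
$$
\pi_i(x)-c_i-\mu r_i(x)-\lambda\big(a_i(x)-b_i(x)\big)
$$
*is positive, and $t^s_i=0$ wherever it is negative.*

*Proof.* We claim that $t^s$ maximizes $V(t,x)$ subject to $D(t,x)\ge L$. Otherwise, take a feasible $t'$ with $V(t',x)>V(t^s,x)$ and put $t^\eta=t^s+\eta(t'-t^s)$. As $\eta\downarrow0$, we have $0\le D(t^\eta,x)-L=O(\eta)$ and $w(t^\eta)\to x$. Lemma 2 gives
$$
W(t^\eta)\ge W(t^s)+\eta\big[V(t',x)-V(t^s,x)\big]-o(\eta),
$$
contradicting optimality. By linear programming duality, there is then a $\lambda\ge0$ such that $t^s$ maximizes $V(t,x)+\lambda D(t,x)$ over all patterns. The stated expression is the coefficient of $T_it_i$. ∎

Every second-best pattern is therefore an equilibrium, though perhaps not the only one, under compensation at rate $\mu$ together with a uniform charge per worker displaced and an equal subsidy per worker absorbed.

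### 4.2 How large can the loss be?

**Definition.** For $\alpha\in(0,1)$, the class $\mathcal E_\alpha$ consists of the economies in which every $f_i$ and $g_i$ has labor elasticity at least $\alpha$ everywhere, and $g_i\ge f_i$ for every $i$.

Write
$$
k=\frac{1-\alpha}{\alpha},\qquad p=\frac{\alpha}{1-\alpha},\qquad q=\frac1{1-\alpha}=p+1 .
$$
The elasticity bound gives $g_i(b_i)\le wb_i/\alpha$. Since $\pi_i'=-b_i$, and likewise $\phi_i'=-n_i$, economies in $\mathcal E_\alpha$ satisfy
$$
\phi_i\le\pi_i\le kwb_i,\qquad w^p\pi_i(w)\text{ and }w^p\phi_i(w)\text{ are nonincreasing}. \tag{4}
$$
Define
$$
\kappa=\max_{\varepsilon\in[\alpha,1]}(1-\varepsilon)\left[\Big(\frac{\varepsilon}{1-\mu+\mu\varepsilon}\Big)^{p}-\mu\right].
$$
This equals $(1-\alpha)\alpha^p$ at $\mu=0$ and vanishes at $\mu=1$.

**Proposition 3 (The Price of Enclosure).** *For all $\mu,\tau\in[0,1]$, every equilibrium $t$ of an economy in $\mathcal E_\alpha$ satisfies $W^s\le W^1\le P\cdot W(t)$, where*
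$$
P=\max\left\{\frac1{\alpha+(1-\alpha)\tau},\;\;1+(1-\alpha)(\tau-\mu),\;\;1+\kappa\right\}. \tag{5}
$$
*The supremum of $W^s/W(t)$ over these economies and their equilibria equals $P$, even with at most two land types.*

The third term measures crowding, which the second-best planner cannot regulate directly. The next lemma shows that she may be able to remove it anyway, by enclosing other land that draws workers off the commons.

**Lemma 3.** *Let $\mu<1$. Take an economy in $\mathcal E_\alpha$ with total area one, whose types share a customary technology $f$. Take an equilibrium with wage $w$ and $L>n(w)$. For any $\delta>0$, one can add some workers and a land type $0$, with $f_0$ proportional to $l^\alpha$, so that the economy remains in $\mathcal E_\alpha$ and:*

- *$\pi_0(w)<c_0$ and $a_0(w)<b_0(w)$;*
- *the old pattern, with $t_0=0$, is an equilibrium at wage $w$, and its net output rises by less than $\delta$;*
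- *$W^s>wL+\phi(w)-\delta$, where $L$ is the original labor force.*

*Proof.* Put $n=n(w)$ and $v_0=(1-\mu)f(n)/n+\mu w$. Then $a(v_0)=n$ and $w<v_0\le w/\alpha$. Choose $v\in(w,v_0)$ so close to $v_0$ that
$$
a(v)<L,\qquad f(a(v))-wa(v)>\phi(w)-\delta/2 .
$$
Choose $H\in(v,w/\alpha)$. For a large integer $j$, let
$$
f_0(l)=l^\alpha/j,\qquad g_0(l)=f_0(l)+H\big(l^{-(j-1)}+l^{-\alpha j}\big)^{-1/j},\qquad c_0=\pi_0(w)+1/j .
$$
The second term of $g_0$ is a concave CES aggregate of $l^{1-1/j}$ and $l^\alpha$. So $g_0$ is an admissible technology, and its elasticity lies between $\alpha$ and $1-1/j$.

As $j\to\infty$, $g_0$ converges locally uniformly to $H\min\{l,l^\alpha\}$. For that limit, the unique optimal employment is $1$ at each wage in $(\alpha H,H)$, an interval containing $w$ and $v$. By concavity, $b_0(w)\to1$, $b_0(v)\to1$, and $c_0\to H-w$. Also $a_0(w)\to0$.

Give the new type area
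$$
T_0=\frac{L-a(v)}{b_0(v)-a_0(w)},
$$
and add $T_0a_0(w)$ workers. The first two claims hold for large $j$. If the planner encloses type $0$ alone, the labor market clears at $v$. Net output then tends to $f(a(v))+w\,(L-a(v))$, which proves the third claim. ∎

*Proof of Proposition 3.* **Upper bound.** Evaluate all functions at the equilibrium wage $w$. Put $u_i=\pi_i-c_i$ and $M_i=\max\{u_i,\phi_i\}$. Substituting $L=D(t,w)$ into (2) and (3) gives
$$
\begin{aligned}
W(t)&=\sum_iT_i\big[t_i(wb_i+u_i)+(1-t_i)f_i(a_i)\big],\\
W^1&\le\sum_iT_i\big[t_i(wb_i+M_i)+(1-t_i)(wa_i+M_i)\big].
\end{aligned} \tag{6}
$$
We compare corresponding terms and drop the index. Since $r=\phi(f'(a))$ and $f'(a)\le w$, (4) gives
$$
\phi(w)\le r\,\big(f'(a)/w\big)^p\le r. \tag{7}
$$

On an enclosed parcel, $u\ge\tau r\ge\tau\phi$. The ratio of terms is $1$ if $u\ge\phi$. Otherwise, because $\phi\le kwb$, it is at most
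$$
\frac{wb+\phi}{wb+\tau\phi}\le\frac{1+k}{1+\tau k}=\frac1{\alpha+(1-\alpha)\tau}.
$$

On an unenclosed parcel, $u\le\tau r$. Let $\varepsilon\in[\alpha,1)$ be the elasticity of $f$ at $a$. Then $r=(1-\varepsilon)f(a)$ and $wa=(1-\mu+\mu\varepsilon)f(a)$. Therefore
$$
\frac{wa+u}{f(a)}\le1+(\tau-\mu)(1-\varepsilon)\le P .
$$
Also $f'(a)/w=\varepsilon/(1-\mu+\mu\varepsilon)$, so (7) gives $(wa+\phi)/f(a)\le1+\kappa$. Summing proves the bound.

For sharpness we give one example for each term of (5). Each starts from a single type with $T=L=1$.

**Example A: wasteful enclosure.** We may assume $\tau<1$. For $\beta\in(\alpha,1)$, let
$$
f(l)=g(l)=\begin{cases}l^\alpha/\alpha,&l\le1,\\ 1/\alpha+(l^\beta-1)/\beta,&l\ge1.\end{cases}
$$
The elasticity lies in $[\alpha,\beta]$. Under full enclosure, $w=1$, $\pi=k$, and $r=k+(1-\beta)(a^\beta-1)/\beta$, where $a=a(1)\ge1$.

The inequality $f(a)\ge a$ reads $\int_1^a(1-l^{\beta-1})\,dl\le k$. For any $m>1$ it implies $(a-m)(1-m^{\beta-1})\le k$, and hence $\limsup_{\beta\uparrow1}(1-\beta)a\le k/\ln m$. Since $m$ is arbitrary, $r\to k$ as $\beta\uparrow1$.

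For $\beta$ near $1$, set $c=k-\tau r>0$. Full enclosure is an equilibrium with $W(1)=1+\tau r\to1+\tau k$, whereas $W(0)=1+k$.

**Example B: blocked enclosure.** Take the constant-wage economy in the proof of Proposition 1, with $c=\pi-\tau r\ge0$. No enclosure is an equilibrium, $W(0)=1$, and $W(1)=1+(1-\alpha)(\tau-\mu)$.

**Example C: crowding.** We may assume $\mu<1$. Fix $\varepsilon\in[\alpha,1)$, and put
$$
w=1-\mu+\mu\varepsilon,\qquad l_1=\frac{\alpha(1-\varepsilon)}{\varepsilon(1-\alpha)}\le1,\qquad
\hat f(l)=\begin{cases}\frac{1-\varepsilon}{1-\alpha}(l/l_1)^\alpha,&l\le l_1,\\ 1-\varepsilon+\varepsilon l,&l_1\le l\le1,\\ l^\varepsilon,&l\ge1.\end{cases}
$$
This function is concave and continuously differentiable on $(0,\infty)$, with elasticity at least $\alpha$. Since $w>\varepsilon$, the maximum of $\hat f(l)-wl$ lies on the first piece and equals $(1-\varepsilon)(\varepsilon/w)^p$.

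Let $f=g=(1-\eta)\hat f+\eta l^\varepsilon$, which is strictly concave, and let $c>\pi(w)$. No enclosure is an equilibrium with wage $w$ and net output $1$, and $n(w)<a(w)=1$. Apply Lemma 3 and let $\delta,\eta\downarrow0$. The ratio of second-best to equilibrium net output has lower limit at least
$$
w+(1-\varepsilon)(\varepsilon/w)^p=1+(1-\varepsilon)\big[(\varepsilon/w)^p-\mu\big].
$$
The supremum over $\varepsilon$ is $1+\kappa$. ∎

## 5 Multiple equilibria and coordination

Proposition 3 covers the worst equilibrium. We now ask how much of the loss remains if claimants coordinate well.

### 5.1 The best equilibrium

Let $\mathcal C_\alpha\subset\mathcal E_\alpha$ consist of the economies with $f_i=A_il^\alpha$. Enclosed technologies need not be Cobb–Douglas. Throughout this section $\mu<1$, and
$$
\theta_H=\mu+\frac{1-\mu}\alpha,\qquad\rho=\theta_H^{\,q}>1,\qquad\gamma=\tau\rho^\alpha,\qquad\sigma=\mu\rho^\alpha .
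$$
Direct calculation gives
$$
n_i(w)=n_i(1)w^{-q},\quad a_i=\rho n_i,\quad\phi_i=kwn_i,\quad\tau r_i=\gamma\phi_i,\quad\mu r_i=\sigma\phi_i. \tag{8}
$$
Thus $\rho$ measures crowding, and $\gamma$ measures compensation relative to the uncrowded rent. By (1), $\mu r_i<\phi_i$, so $\sigma<1$. For $y\in[1,\rho]$, define
$$
\ell(y)=\frac{(1-\gamma)\big(\theta_Hy^\alpha-\alpha y-1+\alpha\big)+(1-\alpha)(\gamma-\sigma)^+(y-1)}{(\rho-1)(\alpha y+1-\alpha)} .
$$

**Proposition 4 (The Limits of Coordination).** *Let $\mu<1$. In every economy in $\mathcal C_\alpha$, all equilibria have $W\ge\underline G\,W^1$, and all highest-wage equilibria have $W\ge\overline G\,W^1$, where:*

- ***High compensation.*** *If $\gamma\ge1$, then $\underline G=\overline G=\dfrac1{1+(1-\alpha)(\tau-\mu)}$.*
- ***Low compensation.*** *If $\gamma<1$, then*
$$
\underline G=\min\Big\{\alpha+(1-\alpha)\gamma,\ \frac{\rho+k\sigma}{\rho+k}\Big\},\qquad\overline G=1-\max_{1\le y\le\rho}\ell(y).
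$$

*In particular, if $\tau\le\mu$, then*
$$
\overline G=1-(1-\gamma)\frac{\theta_H-1}{\rho-1}. \tag{9}
$$
*Neither constant can be raised, even with $W^s$ in place of $W^1$. For $\overline G$ this remains true among economies with a unique equilibrium, so no selection rule has a better guarantee.*

The bound $\overline G$ rests on the following idea. If enclosure costs absorbed nearly all the gain on many parcels, a slightly higher wage would return those parcels to the commons. Their extra demand for labor would then support a higher equilibrium wage.

*Proof.* If $\tau\le\mu$, then $\gamma\le\sigma<1$. Since $y^\alpha\le\alpha y+1-\alpha$, the function $\ell$ is then maximized at $y=1$, which gives (9).

**Step 1: all equilibria.** Use (8) in the comparison (6). The ratio on an enclosed parcel is at most $(1+k)/(1+k\min\{\gamma,1\})$. On an unenclosed parcel it is at most $(\rho+k\max\{\gamma,1\})/(\rho+k\sigma)$. Because $\rho+k\sigma=\rho^\alpha/\alpha$, this proves the bound $\underline G$.

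For $\gamma\ge1$, raise $c$ slightly in Example B. The wage is constant, so no enclosure becomes the unique equilibrium. This settles the high-compensation case.

Assume $\gamma<1$ from now on. Take $f=g=l^\alpha/\alpha$ and $T=1$. With $L=1$ and $c=(1-\gamma)k$, full enclosure is an equilibrium and $W(1)/W(0)=\alpha+(1-\alpha)\gamma$. With $L=\rho$ and $c>k$, no enclosure is an equilibrium with wage $1$ and net output $\rho+k\sigma$. Lemma 3 then makes the second-best at least $\rho+k-\delta$. So $\underline G$ is sharp.

**Step 2: break-even wages.** Take a highest-wage equilibrium $t$. Choose output units so that its wage is $1$, and write $n_i=n_i(1)$. Scale land and labor together so that $\sum_iT_in_i=1$. By (4) and (8), $b_i(1)\ge n_i$, and for $z\ge1$,
$$
\int_1^zb_i(x)\,dx=\pi_i(1)-\pi_i(z)\ge kn_i(1-z^{-p})=n_i\int_1^zx^{-q}dx. \tag{10}
$$
The function $x^p\Delta_i(x)=x^p\pi_i(x)-\gamma kn_i-c_ix^p$ is nonincreasing. Define
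$$
z_i=\sup\big(\{1\}\cup\{x\ge1:\Delta_i(x)\ge0\}\big)\in[1,\infty],\qquad U(x)=\sum_{i:\,z_i>x}T_in_i .
$$
For $1<z<z_i$, (10) gives
$$
\Delta_i(1)\ge\Delta_i(1)-\Delta_i(z)\ge(1-\gamma)kn_i(1-z^{-p}).
$$
Hence $z_i>1$ implies $t_i=1$. Writing $u_i=\pi_i(1)-c_i$, every type with $t_i>0$ satisfies
$$
\min\{u_i,kn_i\}\ge\gamma kn_i+(1-\gamma)kn_i(1-z_i^{-p}).
$$
Let $S=\sum_iT_i(u_i-kn_i)^+$ and $e=\sum_iT_it_in_i$. Types that contribute to $S$ are fully enclosed. So (2) and (3) yield
$$
\begin{aligned}
W^1-S&\le L+k,\\
W(t)-S&\ge L+k\gamma e+k\sigma(1-e)+(1-\gamma)\int_1^\infty U(x)x^{-q}dx .
\end{aligned} \tag{11}
$$
Labor market clearing gives $L\ge e+\rho(1-e)$. In particular, $L\ge1$ and $1-e\le(L-1)/(\rho-1)$.

**Step 3: no higher wage clears the market.** Enclosing exactly the types with $z_i>x$ is a best response to any $x>1$. By Lemma 1,
$$
\sum_{i:\,z_i>x}T_ib_i(x)+\rho\,(1-U(x))\,x^{-q}<L .
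$$
Suppose $L\le\rho$, and put $Z=(\rho/L)^{1-\alpha}$. Integrate over $[1,Z]$, applying (10) with $z=\min\{z_i,Z\}$. This gives
$$
\int_1^Z\big[\rho-(\rho-1)U(x)\big]x^{-q}dx\le L(Z-1).
$$
Consequently,
$$
\int_1^\infty U(x)x^{-q}dx\ge J(L):=\int_1^\infty\frac{(\rho-Lx^q)^+}{\rho-1}\,x^{-q}dx=k-\frac{\theta_HL^\alpha/\alpha-L-k}{\rho-1}. \tag{12}
$$
Substituting into (11),
$$
L+k-(W(t)-S)\le(1-\gamma)(k-J(L))+k(\gamma-\sigma)^+\frac{L-1}{\rho-1}=(L+k)\,\ell(L). \tag{13}
$$
If $L>\rho$, use $U\ge0$ and $0\le1-e\le1$ instead. The left side of (13) is then at most $(\rho+k)\ell(\rho)\le(L+k)\ell(\rho)$. In both cases,
$$
W(t)\ge S+\overline G\,(L+k)\ge\overline G\,W^1 .
$$

**Step 4: sharpness with a unique equilibrium.** If $\gamma\le\sigma$, take $L=1$. Otherwise take any $L\in[1,\rho)$. Put $e=(\rho-L)/(\rho-1)$. Total area is one, and all land has $f=g=l^\alpha/\alpha$. A parcel with cost $(1-\gamma)kz^{-p}$ is strictly profitable to enclose at wages below $z$ and strictly unprofitable above $z$.

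Divide area $e$ into $N$ equal types, whose break-even wages satisfy
$$
Lz_j^{\,q}=L+(\rho-L)\frac{j+1}{N},\qquad j=1,\dots,N .
$$
Give any remaining land the break-even wage $1/\theta_H$. Under any best response to a wage $x$, labor demand is as follows.

- If $x\le1/\theta_H$, it is at least $x^{-q}\ge\rho>L$.
- If $1/\theta_H<x<z_1$, it equals $Lx^{-q}$.
- If exactly $j\ge1$ of $z_1,\dots,z_N$ are at most $x$, it is at most $[L+(\rho-L)j/N]\,z_j^{-q}<L$.

So the equilibrium is unique and has wage $1$. Here $S=0$, and the second line of (11) is an equality. As $N\to\infty$, $U(x)\to(\rho-Lx^q)^+/(\rho-1)$ for $x>1$. By dominated convergence, $W\to(1-\ell(L))(L+k)$.

If $L=1$, no enclosure yields $1+k$, as required. If $L>1$, Lemma 3 makes the second-best at least $L+k-\delta$. The equilibrium stays unique. At wages above $1$, the new type is unenclosed and employs fewer workers than at $1$. At wages below $1$, it employs more under either tenure. Taking the supremum over $L$ completes the proof. ∎

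When $\tau\le\mu$, the worst economies for $\overline G$ are Baker and Conning's with $\theta=1$, except that enclosure costs differ across parcels. Each round of enclosure lowers the wage just enough to make the next round profitable. The examples that use Lemma 3, by contrast, involve an enclosed technology that is not Cobb–Douglas.

### 5.2 Global games

In the one-type model with $\theta<\theta_H$, the global-games criterion used by Baker and Conning selects full enclosure if $\int_0^1\Delta(w(t))\,dt\ge0$, and no enclosure otherwise. It need not select the best equilibrium, but it has the same guarantee.

**Proposition 5 (Efficiency of the Selected Equilibrium).** *Let $\tau\le\mu<1$. Take one type with $f=Al^\alpha$ and $g=\theta f$, where $\theta\ge1$. The selected equilibrium (any equilibrium, if $\theta\ge\theta_H$) has $W\ge\overline G\,W^1$, with $\overline G$ given by (9). Equality holds, and $W^s=W^1$, when $\theta=1$ and the selection integral is zero.*

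*Proof.* Since $\gamma<1\le\theta^q$, $\Delta$ is strictly decreasing in the wage. If $\theta>\theta_H$, then $w(t)$ is strictly increasing and the equilibrium is unique. If $\theta=\theta_H$, the wage is constant. If $\theta<\theta_H$ and no enclosure is selected, the wage is as high as possible. Proposition 4 covers these cases.

Suppose $\theta<\theta_H$ and full enclosure is selected. Normalize $w(1)=T=n(1)=1$. Then $L=\theta^q\in[1,\rho)$, and
$$
\Delta(x)=k(L-\gamma)x^{-p}-c,\qquad L\,w(t)^q=\rho-(\rho-L)t .
$$
The selection criterion and Fubini's theorem give
$$
\Delta(1)\ge k(L-\gamma)\int_0^1\big(1-w(t)^{-p}\big)dt=(L-\gamma)\int_1^\infty\frac{(\rho-Lx^q)^+}{\rho-L}\,x^{-q}dx\ge(1-\gamma)J(L).
$$
Since $J(L)\le k$, we get $\min\{u,k\}\ge\gamma k+(1-\gamma)J(L)$. This yields (13), and hence the bound. If $\theta=1$ and the selection integral is zero, every step is an equality and $W(0)=W^1=1+k$. ∎

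## 6 Policy applications and extensions

### 6.1 How much compensation?

Exact bounds let us rank policies by the share of the optimum they guarantee when technologies and costs are unknown.

**Proposition 6 (Optimal Compensation).** *Let $\mu<1$, $d=(1-\alpha)(1-\mu)$, and $P^*=\tfrac12\big(d+\sqrt{d^2+4}\big)$. Consider the worst equilibrium over $\mathcal E_\alpha$.*

- ***Flat rates.*** *The minimum of $P$ over $\tau$ is $\max\{P^*,1+\kappa\}$, attained at $\tau^*=\mu+(P^*-1)/(1-\alpha)$. Every minimizer lies strictly between $\mu$ and $1$.*
- ***General rules.*** *Let compensation be any nonnegative function of the wage and the parcel's technologies and cost. The smallest worst-case ratio is $1+\kappa$, attained by paying the uncrowded rent $\phi_i(w)$.*

*Proof.* With $x=\alpha+(1-\alpha)\tau$, the first two terms of (5) are $1/x$ and $x+d$. Their maximum is least where they meet, at $\tau^*$, with common value $P^*\in(1,1+d)$. Also $\kappa<d$, because $\varepsilon<1-\mu+\mu\varepsilon$ for $\varepsilon<1$. Thus $\min_\tau P<1+d$. But $P=1+d$ at $\tau=1$, and $P\ge1/(1-d)>1+d$ for $\tau\le\mu$.

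If compensation is $\phi_i$, then $M_i=u_i$ on enclosed land and $M_i=\phi_i$ on unenclosed land. The comparison (6) gives the ratio $1+\kappa$. Conversely, in Example C every type has $\pi_i<c_i$ at the equilibrium wage, so that equilibrium survives any nonnegative compensation. ∎

Full compensation overshoots because surplus workers raise the marginal product of customary land above its uncrowded rent. In $\mathcal C_\alpha$, paying $\phi_i$ is simply the flat rate $\tau=\rho^{-\alpha}$. It requires no knowledge of any $A_i$, $g_i$, or $c_i$.

The table reports the exact guarantees for $\alpha=2/3$, the value used in Baker and Conning's figures.

| $(\mu,\tau)$ | $\mathcal E_\alpha$, all equilibria | $\mathcal C_\alpha$, all equilibria | $\mathcal C_\alpha$, best equilibrium |
|---|---|---|---|
| $(0,0)$ | $2/3$ | $2/3$ | $15/19\approx0.789$ |
| $(1/2,0)$ | $2/3$ | $2/3$ | $45/61\approx0.738$ |
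| $(0,4/9)$ | $22/27\approx0.815$ | $27/31\approx0.871$ | $27/31$ |
| $(0,\tau^*)$, $\tau^*\approx0.541$ | $\approx0.847$ | $\approx0.847$ | $\approx0.847$ |
| $(0,1)$ | $3/4$ | $3/4$ | $3/4$ |

### 6.2 One reform at a time

Baker and Conning warn that correcting one failure alone can do harm. For the worst case, this remains true even when coordination is perfect.

**Proposition 7 (Piecemeal Reform).** *Consider the best-equilibrium guarantee $\overline G$ over $\mathcal C_\alpha$.*

- ***Regulation alone.*** *If $\tau=0$, then $\overline G$ is strictly decreasing in $\mu$ and tends to $\alpha$ as $\mu\uparrow1$.*
- ***Full compensation alone.*** *If $\mu=0$, then $\overline G$ is lower at $\tau=1$ than at $\tau=0$ if and only if $\alpha>1/2$.*

*Proof.* At $\tau=0$, $1-\overline G=(\theta_H-1)/(\theta_H^q-1)$. This is the reciprocal of a chord slope of the strictly convex function $x^q$. As $\mu$ rises to $1$, $\theta_H$ falls to $1$, and the reciprocal rises strictly to $1/q=1-\alpha$.

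At $\mu=0$, the guarantees are $1/(2-\alpha)$ for $\tau=1$ and $1-k/(\rho-1)$ for $\tau=0$. The first is smaller exactly when $\alpha\rho>2$. Now $\alpha\rho=(1+k)^{1/k}$, which is strictly decreasing in $k$ and equals $2$ at $k=1$. ∎

### 6.3 Technical regress

Without compensation there is no positive guarantee once $g_i\ge f_i$ is dropped: take $g=\theta f$, $c=0$, and $\theta\downarrow0$. With compensation, every equilibrium of every economy in Section 3 satisfies
$$
W\ge\min\Big\{\tau,\ \frac1{2-\mu}\Big\}\,W^1 .
$$
Indeed, (6) and the inequality $\phi\le r$ need neither the elasticity bound nor $g_i\ge f_i$. On enclosed land, $u\ge\tau M$. On unenclosed land, $wa+M\le wa+r\le(2-\mu)f(a)$.

## 7 Conclusions

When compensation matches regulation, the wage gives the direction of every improvement on an equilibrium, however varied the land. When labor elasticities are bounded below and enclosure does not reduce productivity, the worst loss comes from one of three sources: spending to capture existing rents, compensation that blocks productive enclosure, or crowding on the remaining commons. If regulation is imperfect, the best flat compensation rate against these risks is partial.

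We have determined the best-equilibrium guarantee only for Cobb–Douglas customary production. Over the whole class $\mathcal E_\alpha$, our results place it between $1/P$ and $\overline G$ for $\mu<1$. Its exact value remains open where these two differ.

## References

Anshelevich, E., A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. 2008. "The Price of Stability for Network Design with Fair Cost Allocation." *SIAM Journal on Computing* 38(4).

Baker, M. J., and J. Conning. 2023. "A Model of Enclosures: Coordination, Conflict, and Efficiency in the Transformation of Land Property Rights." arXiv:2311.01592, revised January 2025.

Blume, L., D. Rubinfeld, and P. Shapiro. 1984. "The Taking of Land: When Should Compensation Be Paid?" *Quarterly Journal of Economics* 99(1).

Carlsson, H., and E. van Damme. 1993. "Global Games and Equilibrium Selection." *Econometrica* 61(5).

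Cohen, J., and M. Weitzman. 1975. "A Marxian Model of Enclosures." *Journal of Development Economics* 1(4).

Correa, J., A. Schulz, and N. Stier-Moses. 2004. "Selfish Routing in Capacitated Networks." *Mathematics of Operations Research* 29(4).

Costello, C., N. Quérou, and A. Tomini. 2015. "Partial Enclosure of the Commons." *Journal of Public Economics* 121.

Courcoubetis, C., and A. Dimakis. 2020. "Closed Non-atomic Resource Allocation Games." arXiv:2007.08318.

de Meza, D., and J. R. Gould. 1992. "The Social Efficiency of Private Decisions to Enforce Property Rights." *Journal of Political Economy* 100(3).

Fischel, W., and P. Shapiro. 1989. "A Constitutional Choice Model of Compensation for Takings." *International Review of Law and Economics* 9(2).

Koutsoupias, E., and C. Papadimitriou. 1999. "Worst-Case Equilibria." *Proceedings of STACS*.

Morris, S., and H. S. Shin. 2003. "Global Games: Theory and Applications." In *Advances in Economics and Econometrics*. Cambridge University Press.

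Roughgarden, T. 2003. "The Price of Anarchy Is Independent of the Network Topology." *Journal of Computer and System Sciences* 67(2).

Samuelson, P. 1974. "Is the Rent-Collector Worthy of His Full Hire?" *Eastern Economic Journal* 1(1).

Weitzman, M. 1974. "Free Access vs Private Ownership as Alternative Systems for Managing Common Property." *Journal of Economic Theory* 8(2).
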